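# Estimation of substitution and indel rates without hidden counts or composition bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Hera, Medvedev, Koslicki and Blanca showed that the substitution rate $p_s$, deletion rate $p_d$ and mean insertion length $g$ of a mutation process on a string of length $L$ can be estimated within $\delta$, with failure probability $O(e^{-\gamma\delta^2L})$. Their guarantee requires a biased base composition, together with two counts that are defined by the hidden mutation history. We remove both requirements for every string with $\Omega(L)$ runs. For all fixed rates with $\frac43p_s+p_d<1$, a single polynomial-time estimator that sees only the original and the mutated string has a tail bound of the same form. The condition on runs is necessary: near any positive rates, a string with $R$ runs forces a worst-case error of order $R^{-1/2}$. Our estimator reads the whole strings rather than their $k$-mer sets, and its constants are far too large for practical use.

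**Keywords and phrases** k-mers, mutation rate, indel, minimum distance estimation, concentration inequalities

## 1 Introduction

Comparing two related sequences often begins with an estimate of how much mutation separates them. Estimators based on $k$-mers are popular for this task. Their statistical theory has been developed mainly for substitutions, first without spurious matches [2] and more recently for repetitive sequences [14] and noisy reads [11]. Indels are harder, because they hide the correspondence between positions. Likelihood methods have consistency guarantees for certain parametrizations of pair hidden Markov models [1], but there both sequences are random.

Hera, Medvedev, Koslicki and Blanca [6] treat a fixed string under substitutions, insertions and deletions. They give closed-form estimators of all three rates and prove exponential concentration [6, Theorem 2 and Corollary 3]. To our knowledge this is the strongest guarantee for a fixed string, and it has two limitations. First, the estimators use the number of length-$k$ intervals that suffered no mutation and the number that suffered only one deletion. These counts are not functions of the two strings, and the procedure used in [6] to approximate them has no guarantee. Second, the base composition must be biased, which excludes, for example, a typical uniformly random string.

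In this paper we determine exactly when such a guarantee can be obtained from the two strings alone. Under the condition $\frac43p_s+p_d<1$ of [6], it can be obtained if and only if the original string has linearly many runs (Theorems 3 and 4, Corollary 5). The string may otherwise be arbitrary, and the rates need not be small. We also show that if the hidden counts are granted and $p_d\le1/2$, then no condition on the string is needed (Proposition 6).

The main idea is to mutate the observed string a second time. The mutation channels are closed under composition, so a small difference between two parameter vectors can be repeated until it is large. It is then enough to tell very different channels apart, which we do either with gapped 2-mer and 4-mer counts or with a coarse segmentation score.

Several ingredients have precedents. Noise is added deliberately in simulation-extrapolation [3] and in trace reconstruction [5, 12]. The generating functions we use appear in mean-based trace reconstruction [4, 10], and their closure under composition is the classical property of linear fractional branching processes. Our segmentation score is related to the blockwise tests for random strings in [7, 9]. The estimator follows the minimum distance principle [13].

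Section 2 defines the model, and Section 3 states the results. Section 4 proves the main theorem from a few lemmas, Section 5 bounds the running time, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries

Let $S$ be a fixed string of length $L$ over $\{A,C,G,T\}$. A *run* is a maximal substring of equal letters, and $R$ is the number of runs of $S$. A *random letter* is uniform and independent of everything else. Put
$$\lambda=1+g-p_d,\qquad a=1-p_d-\tfrac43p_s .$$
Let $\Theta$ be the set of nonnegative rates $(p_s,p_d,g)$ with $a>0$.

On $\Theta$, the model of [6] can be described as follows. Independently for each letter of $S$, write $G$ random letters, where $G$ is geometric on $\{0,1,\dots\}$ with mean $g$. Then copy the letter with probability $a$, replace it by a random letter with probability $\frac43p_s$, or delete it with probability $p_d$. The result is $S'$, of length $L'$. On $\Theta$ we have $a\le\lambda$ and $g<\lambda$.

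We need a larger family of processes. A *channel* is a triple $\theta=(\lambda,g,a)$ with $\lambda>0$, $g\ge0$ and $0\le a\le\lambda/(1+g)\le1$. It replaces each letter independently by a *block*, which is

- empty, with probability $1-\lambda/(1+g)$;
- $G$ random letters followed by a copy of the letter, with probability $a$;
- $G+1$ random letters otherwise.

Since $G$ is memoryless, the mutation model is the channel $(\lambda,g,a)$, and we identify the two. The block length has mean $\lambda$, and its generating function $F$ satisfies
$$1-F(z)=\frac{\lambda(1-z)}{1+g(1-z)}.\tag{1}$$
When $\lambda=1$ its variance is $2g$. We write $\|\theta-\theta'\|=|\lambda-\lambda'|+|g-g'|+|a-a'|$. This bounds the difference in each of $p_s$, $p_d$ and $g$.

A *statistic* is a real function $f$ on strings that vanishes on the empty string and changes by at most 1 when a letter is inserted or deleted. We write $\bar f(\theta)$ for its mean on the output of $\theta$ applied to $S$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

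▶ **Lemma 1.** *Let $\theta=(\lambda,g,a)$ and $\eta=(\lambda',g',a')$ be channels, and let $f$ be a statistic.*

1. *Applying $\theta$ and then $\eta$ gives the channel $\theta\eta=(\lambda\lambda',\ \lambda'g+g',\ aa')$.*
2. *The function $y\mapsto\mathbf E[f(\eta(y))]/\lambda'$ is a statistic.*
3. *$|\bar f(\theta)-\bar f(\eta)|\le(3+g+g')L\|\theta-\eta\|$.*
4. *For any probability distribution $\mu$ on statistics and any $\varepsilon\in(0,1]$, the output $S'$ of $\theta$ satisfies*
$$\Pr\Big[\int|\varphi(S')-\bar\varphi(\theta)|\,d\mu(\varphi)\ge\varepsilon L\Big]\le2\exp\Big(-\Omega\Big(\frac{\varepsilon^2L}{(1+g)^2}\Big)\Big).$$

## 3 Main result

Fix a sufficiently large absolute constant $Q_0$. Call an integer $Q\ge Q_0$ *admissible* if $L\ge Q^{1000}$ and $R\ge4L/Q$. The estimator is built from two statistics. One detects a large change in $g$, and the other detects whether any letters are copied.

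▶ **Lemma 2.** *For each admissible $Q$, one can construct from $S$ statistics $f_Q$ and $f_Q^*$ with the following properties.*

1. *There is $J\in\{Q^{30},Q^{400}\}$ such that, with $\alpha=1/(Q^3J)$,*
$$|\bar f_Q(1,Q,\alpha)-\bar f_Q(1,g,\alpha)|\ge Q^{-2000}L\qquad\text{for all }g\in[J,J+4].$$
2. *For all $g\in[0,2Q]$, we have $|\bar f_Q^*(1,Q,Q^{-3})-\bar f_Q^*(1,g,0)|\ge Q^{-2000}L$.*

Call a power of two $Q$ *active* if both $Q$ and $T=Q^{6000}$ are admissible. We define a distribution $\mu$ on statistics $\varphi$, depending only on $S$.

For each active $Q$, with probability $1/Q$, choose $f$ uniformly from $\{f_Q,f_T^*\}$ and choose $(\lambda_\eta,g_\eta,\log a_\eta)$ uniformly from $[0,Q]\times[0,2T]\times[-2T,0]$. If $\eta=(\lambda_\eta,g_\eta,a_\eta)$ is a channel, set
$$\varphi(y)=\mathbf E[f(\eta(y))]/Q,$$
and otherwise set $\varphi=0$. With the remaining probability, which is at least $1/2$, let $\varphi(y)$ be the length of $y$.

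The *discrepancy* of a candidate $\theta'$ is
$$W(\theta')=\int|\varphi(S')-\bar\varphi(\theta')|\,d\mu(\varphi).$$
Consider the grid of rates in $\Theta$ that are multiples of $1/L$ and have $g\le L$. We approximate $W$ by simulation so that, with probability at least $1-e^{-L}$, the error is at most 1 at every grid point (Section 5). The estimator $\hat\theta$, with rates $(\hat p_s,\hat p_d,\hat g)$, is a grid point minimizing the approximation. It uses no prior bounds on the rates.

▶ **Theorem 3.** *There is an absolute constant $C$ with the following property. Let $S$ be any string of length $L$ with $R$ runs, suppose $\frac43p_s+p_d<1$, and put $\kappa=\max\{2,\ L/R,\ 1/a,\ g\}$. Then for all $\delta\in(0,1]$,*
$$\Pr\big[\max\{|\hat p_s-p_s|,|\hat p_d-p_d|,|\hat g-g|\}\ge\delta\big]\le3\exp\big(-\kappa^{-C}\delta^2L\big).$$
*The estimator is computed from $S$ and $S'$ alone, in expected time polynomial in $L+L'$.*

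The dependence on runs cannot be avoided.

▶ **Theorem 4.** *Fix rates in $\Theta$ with $p_s,p_d,g>0$. There is $c>0$, depending only on these rates, such that the following holds for every $S$. With $\delta=c/\sqrt R$, the laws of $S'$ under*
$$(p_s,p_d,g)\qquad\text{and}\qquad(p_s-\tfrac34\delta,\ p_d+\delta,\ g+\delta)$$
*have total variation distance at most $1/2$. Hence any estimator of any one of the three rates from $(S,S')$ errs by at least $\delta/3$, with probability at least $1/4$, under one of these two settings.*

Since $R\le L$, the error of order $L^{-1/2}$ given by Theorem 3 for bounded $\kappa$ is optimal. The two theorems also give a characterization.

▶ **Corollary 5.** *Consider a sequence of strings with $L\to\infty$. The following are equivalent.*

1. *There are estimators based on $(S,S')$ whose error in each rate is at least $\delta$ with probability at most $C'e^{-\gamma\delta^2L}$ for all $\delta\in(0,1]$, where $C',\gamma>0$ are independent of $L$ and uniform on compact subsets of $\Theta$.*
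2. *$\liminf R/L>0$.*

The theorem of [6] also covers some strings with few runs, because it is given extra data. A *$k$-span* is one of the $L_0=L-k+1$ intervals of $k$ consecutive positions of $S$. Let $N$ count the $k$-spans with no changed or deleted letter and no interior insertion. Let $D$ count those whose only mutation is one deletion. With $q=1-p_s-p_d$, Lemma 1 of [6] gives
$$\mathbf E[N]=\frac{L_0\,q^k}{(1+g)^{k-1}},\qquad\frac{\mathbf E[D]}{k\mathbf E[N]}=\frac{p_d}q.\tag{2}$$
If these counts are granted, a simple estimator avoids both the composition hypothesis and the factor of at least $72e^{66}$ that divides one exponent in [6, Theorem 2].

▶ **Proposition 6.** *Let $S$ be any string, let $0<p_d\le1/2$, and let $\delta\in(0,1/25]$. When $N>0$, put $\hat\lambda=L'/L$ and $\hat r=D/(kN)$, and let $\hat q$ be the positive root of*
$$\hat q^{\,k}=(N/L_0)(\hat\lambda+\hat r\hat q)^{k-1}.$$
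*Then $\hat r\hat q$, $1-\hat q-\hat r\hat q$ and $\hat\lambda-1+\hat r\hat q$ estimate $p_d$, $p_s$ and $g$ within $7\delta p_d$, $6\delta$ and $(4+g)\delta$, respectively, except with probability at most*
$$2e^{-\delta^2\mathbf E[N]/(3k)}+2e^{-\delta^2\mathbf E[D]/(3k)}+2e^{-\delta^2L/24}.$$

## 4 Proof outline of main theorem and corollary

We first construct the statistics of Lemma 2 and then amplify small differences in the parameters. The proofs omitted here are in Appendix B.

### 4.1 Separating distant channels

Fix an admissible $Q$. There are three ways to split the alphabet into two pairs, and any two distinct letters are separated by two of them. Choose the split that preserves the most run boundaries of $S$, and encode its two classes as $\pm1$. Random letters become uniform signs. In this subsection and the proofs of its lemmas, all strings are read in this encoding.

Extend the encoding of $S$ periodically to $(x_i)_{i\in\mathbb Z}$, and write $\langle\cdot\rangle$ for the average over $i$ in a period. Then
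$$\langle\mathbf 1\{x_i\ne x_{i+1}\}\rangle\ge\frac{2(R-1)}{3L}\ge\frac1Q.\tag{3}$$

Let $r\in\{2,4\}$ and $t\in[1,\infty)^{r-1}$. Let $Z_1,\dots,Z_{r-1}$ be independent geometric variables on $\{1,2,\dots\}$ with means $t_1,\dots,t_{r-1}$. Define a signed count of gapped $r$-mers, and its periodic average, by
$$A_r(y;t)=\sum_{j_1<\dots<j_r}y_{j_1}\cdots y_{j_r}\prod_{i<r}\Pr[Z_i=j_{i+1}-j_i],$$
$$\Phi_r(t)=\big\langle\mathbf E[x_i\,x_{i+Z_1}\cdots x_{i+Z_1+\dots+Z_{r-1}}]\big\rangle .$$
Adding a scalar to $t$ means adding it to each coordinate.

▶ **Lemma 7.** *The function $A_r(\cdot\,;t)/7$ is a statistic. Under a channel $(1,g,a)$, the mean of $A_r(\cdot\,;t)$ is $a^r(L\Phi_r(t+g)+\vartheta)$, where $|\vartheta|\le\sum_i(t_i+g)$.*

Put $s=Q^{100}$. Let $\mathcal T$ be the set of $t$ for which $1-1/t$ is a product of one, two or three factors, possibly repeated, from $\{1-1/(ls):l=1,2,3,4\}$. This is a set of bounded size contained in $[s/3,4s]$. For $\phi_2,\phi_4\in[-1,1]$, call $x$ *$(\phi_2,\phi_4)$-flat* if
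$$|\Phi_r(t)-\phi_r|\le s^{-2}\qquad\text{for all }r\in\{2,4\},\ t\in\mathcal T^{r-1}.\tag{4}$$
Gapped counts may carry no signal on a flat string. However, such a string fluctuates at scale $s$ much as a random one does, and this lets us locate its segments in the output.

▶ **Lemma 8.** *Suppose $x$ is $(\phi_2,\phi_4)$-flat, and let $\alpha\in[Q^{-33},Q^{-3}]$. There is an explicit statistic $f$ such that*
$$\bar f(1,Q,\alpha)-\bar f(1,g,a)\ge Q^{-199}L$$
*for every channel $(1,g,a)$ that has $g\le Q^{31}$ and satisfies $g\ge Q^{30}$ or $a=0$.*

**Proof of Lemma 2.** For part 1, put $\phi_r=\Phi_r(s^4,\dots,s^4)$. If $x$ is $(\phi_2,\phi_4)$-flat, take $J=Q^{30}$ and apply Lemma 8.

Otherwise choose $r,t$ violating (4), and take $J=s^4$ and $f_Q=A_r(\cdot\,;t-Q)/7$. Each coordinate of $t-Q+g$ is $J+O(s)$. By Fact (A3) of Appendix A, $\Phi_r(t-Q+g)=\phi_r+O(s^{-3})$. Since $L\ge s^{10}$, Lemma 7 gives a gap of at least $\alpha^4s^{-2}L/14\ge Q^{-2000}L$.

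For part 2, apply Lemma 8 with $\alpha=Q^{-3}$ if $x$ is $(0,0)$-flat. Otherwise choose $r,t$ with $|\Phi_r(t)|>s^{-2}$, and take $f_Q^*=A_r(\cdot\,;t-Q)/7$. Its mean vanishes when $a=0$ and has absolute value at least $Q^{-12}s^{-2}L/14$ under $(1,Q,Q^{-3})$. ◀

### 4.2 Separating nearby channels

Define $\Delta(\theta,\theta')=\int|\bar\varphi(\theta)-\bar\varphi(\theta')|\,d\mu(\varphi)$.

▶ **Lemma 9.** *Let $Q$ be active, and let $\theta\in\Theta$ satisfy $a\ge4/Q$ and $g\le Q/4$. Then for every $\theta'\in\Theta$,*
$$\Delta(\theta,\theta')\ge Q^{-O(1)}L\min\{1,\|\theta-\theta'\|\}.$$

**Proof.** Let $T=Q^{6000}$. For $\zeta=(\zeta_1,\zeta_2)$, write $[l,\zeta]$ for the triple $(l,\zeta_1,e^{\zeta_2})$. Let
$$\mathcal R=\{\zeta:\ Q\le\zeta_1\le3T/2,\ \ e^{\zeta_2}\le1/(Q^2\zeta_1)\}.$$
If $l\in[1,2]$ and $\zeta\in\mathcal R+[0,1]\times[-1,0]$, then $[l,\zeta]$ is a channel. We use $|v|$ for the maximum norm on $\mathbb R^2$.

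*Step 1: a long walk in any direction changes one of the means.* Let $v\ne0$ satisfy $|v_1|\le4$ and $v_2\le Q$. We claim that there are $f\in\{f_Q,f_T^*\}$, an integer $n\le T/\min\{1,|v|\}$, and points $\zeta^j=\zeta^0+jv\in\mathcal R$ for $0\le j\le n$, such that $\zeta^j_2\ge-T$ for $j<n$ and
$$\big|\bar f[1,\zeta^0]-\bar f[1,\zeta^n]\big|\ge T^{-2001}L.\tag{5}$$
We walk in steps of $v$ or of $-v$. In the second case we number the points in reverse.

Suppose $|v_2|\le T^{-1/2}|v_1|$. Take $f=f_Q$, with $J$ and $\alpha$ from Lemma 2(1). From $(Q,\log\alpha)$, take $n=\lceil(J-Q)/|v_1|\rceil$ steps in the direction that increases the first coordinate. That coordinate ends in $[J,J+4]$, and the second moves by at most $(J+4)T^{-1/2}$. By Lemma 1(3), the latter movement changes $\bar f$ by $O(J^2T^{-1/2}L)=O(Q^{-2200}L)$. Lemma 2(1) now gives (5).

Suppose instead that $|v_2|>T^{-1/2}|v_1|$. Take $f=f_T^*$. From $(T,\log T^{-3})$, take $n=\lceil T^{1/4}/|v_2|\rceil$ steps in the direction that decreases the second coordinate. The first coordinate moves by at most $T^{3/4}+4$. The final copy probability is at most $e^{-T^{1/4}}$, and replacing it by 0 changes $\bar f$ by $O(Te^{-T^{1/4}}L)$. Lemma 2(2), applied to $T$, gives (5). For $j<n$ we have $\zeta_2^j\ge-3\log T-T^{1/4}-Q\ge-T$, where $v_2\le Q$ is used if the numbering is reversed.

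In both cases the walk stays in $\mathcal R$ and $n$ satisfies the stated bound.

*Step 2: each step of the walk is realized by a second mutation.* Write $\theta'=(\lambda',g',a')$. The length statistic gives
$$\Delta(\theta,\theta')\ge L|\lambda-\lambda'|/2.\tag{6}$$
We have $4/Q\le\lambda\le Q/2$, so (6) proves the lemma if $\lambda'>2\lambda$. Assume $\lambda'\le2\lambda$.

Put $\varepsilon=T^{-2003}$. Fix $l\in[1,1+\varepsilon]$ and set
$$\lambda_\eta=l/\lambda\in[2/Q,Q/2],\qquad v=\big(\lambda_\eta(g'-g),\ \log(a'/a)\big).$$
Since $g<\lambda$ and $g'<\lambda'$, we have $|v_1|\le4$. Also $v_2\le Q$ and $|v|\ge(|g-g'|+|a-a'|)/Q$.

Suppose $v\ne0$ and apply Step 1. Let $\Box=[0,\varepsilon]\times[-\varepsilon,0]$. By Lemma 1(3), at least half of the gap (5) remains when 1 is replaced by $l$ and both endpoints are translated by any element of $\Box$. Integrate over $\Box$ and apply the triangle inequality along the walk. For some $j<n$ we obtain
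$$\int_{\zeta^j+\Box}\big|\bar f[l,\zeta]-\bar f[l,\zeta+v]\big|\,d\zeta\ \ge\ \frac{\varepsilon^2T^{-2001}L}{2n}.\tag{7}$$

For $\zeta\in\zeta^j+\Box$, set $g_\eta=\zeta_1-\lambda_\eta g$ and $a_\eta=e^{\zeta_2}/a$. Then $g_\eta\ge Q-2\ge\lambda_\eta$ and
$$a_\eta\le\frac1{4Q\zeta_1^j}\le\frac{\lambda_\eta}{1+g_\eta}.$$
So $\eta$ is a channel, and it lies in the box defining $\mu$. By Lemma 1(1),
$$\theta\eta=[l,\zeta],\qquad\theta'\eta=[l\lambda'/\lambda,\ \zeta+v].$$
By Lemma 1(3), $\bar f(\theta'\eta)$ differs from $\bar f[l,\zeta+v]$ by $O(TQL|\lambda-\lambda'|)$.

For fixed $l$, the map $\zeta\mapsto(g_\eta,\log a_\eta)$ is a translation. Thus (7), less this error, is a lower bound on the integral of $\sum_f|\bar f(\theta\eta)-\bar f(\theta'\eta)|$ over the channels in the slice $\lambda_\eta=l/\lambda$ of the box. Integrate over $l$. All normalizing factors in $\mu$ are $Q^{-O(1)}$, so
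$$\Delta(\theta,\theta')\ge Q^{-O(1)}L\min\{1,|g-g'|+|a-a'|\}-Q^{O(1)}L|\lambda-\lambda'|.$$
This holds trivially when $v=0$ as well. Combining it with (6) proves the lemma. ◀

**Proof of Theorem 3.** Let $Q$ be the least power of two with $Q\ge\max\{Q_0,4\kappa\}$. Then $Q=\kappa^{O(1)}$ and $R\ge4L/Q$. If $Q$ is not active, then $L\le\kappa^{O(1)}$, and the claimed bound exceeds 1 when $C$ is large. So assume $Q$ is active.

Rounding the true rates down gives a grid point. By Lemma 1(3), its discrepancy is at most $W(\theta)+O(Q)$. Hence, whenever the simulation is accurate,
$$\Delta(\theta,\hat\theta)\le W(\theta)+W(\hat\theta)\le2W(\theta)+O(Q).$$
By Lemma 9, an error of at least $\delta$ then forces $2W(\theta)\ge Q^{-C_1}\delta L-O(Q)$ for an absolute constant $C_1$.

If the $O(Q)$ term exceeds half of the preceding term, then $\delta^2L\le\kappa^{O(1)}$ and the claim is again trivial. Otherwise Lemma 1(4) bounds the probability of this event by $2\exp(-\kappa^{-O(1)}\delta^2L)$. Adding the probability $e^{-L}$ of a simulation failure proves the bound. The running time is established in Section 5. ◀

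**Proof of Corollary 5.** If $\liminf R/L>0$, then $\kappa$ is bounded on each compact subset of $\Theta$, and Theorem 3 applies. If $R/L\to0$ along a subsequence, statement 1 and Theorem 4 would give $1/4\le C'\exp(-\gamma c^2L/(9R))\to0$, a contradiction. ◀

## 5 Implementation details

We count real arithmetic, elementary functions and uniform random draws as unit operations. At an active level, all window lengths and mean insertion lengths in the construction are at most $L$.

Each value $\Phi_r(t)$ is computed by cyclic convolution with geometric weights, so (4) can be tested in polynomial time. The count $A_r$ is a sum of polynomially many terms. The statistic of Lemma 8 is a maximum, over segmentations, of a sum of explicit scores. Dynamic programming over the segment index and the last cut point evaluates it in polynomial time.

To approximate $W(\theta')$, draw $M$ statistics from $\mu$. For each, approximate $\varphi(S')$ and $\bar\varphi(\theta')$ using $M$ simulated outputs. A statistic is bounded by the length of its argument, and every fixed moment of the simulated lengths is polynomial in $L+L'$. The root mean square error is therefore $(L+L')^{O(1)}/\sqrt M$.

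A polynomial $M$ gives error at most 1 with probability at least $3/4$. The median of $O(L)$ repetitions achieves this at all $O(L^4)$ grid points simultaneously, with probability at least $1-e^{-L}$.

## 6 Conclusions

When $\frac43p_s+p_d<1$, the number of runs decides whether all three rates can be estimated from two strings with tails $e^{-\Omega(\delta^2L)}$. Balanced composition and repeats do not prevent it.

The exponent $C$ in Theorem 3 is enormous, and we make no claim of practical performance. It remains open to find a practical estimator with the same guarantee. It also remains open to determine the optimal error when $R=o(L)$, where our upper and lower bounds do not match.

## A Standard inequalities

**(A1) Azuma's inequality.** A sum of at most $n$ martingale differences, each bounded by 2 in absolute value, exceeds $\varepsilon n$ with probability at most $e^{-\varepsilon^2n/8}$.

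**(A2) Chernoff's bound.** If $\mathbf E[e^{tX}]\le\exp((e^t-1)M)$ for all real $t$, then $\Pr[|X-M|\ge\delta M]\le2e^{-\delta^2M/3}$ for $\delta\in(0,1]$.

**(A3) Geometric laws.** Geometric laws on $\{1,2,\dots\}$ with means $t\le t'$ have total variation distance at most $1-t/t'$. Indeed, the second mass function is at least $t/t'$ times the first.

**(A4) Binomial laws.** By unimodality, the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n+1,p)$ is $p\max_j\Pr[\mathrm{Bin}(n,p)=j]$. This maximum is $O((np(1-p))^{-1/2})$. So for $p=1/(1+g)$, the distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n+h,p)$ is $O(h/\sqrt{ng})$.

## B Proof of main result

### B.1 Gapped counts

**Proof of Lemma 7.** Insert one letter into $y$. The tuples containing it have total weight at most $r$. An old tuple whose $i$-th gap contains the insertion point has its weight multiplied by $1-1/t_i$, and these tuples have total weight at most $\mathbf E[Z_i]=t_i$. So $A_r$ changes by at most $2r-1\le7$.

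A product of distinct output letters has mean zero unless all of them are copies. For two copied letters at input distance $d$, the output distance has generating function $F(z)^{d-1}z/(1+g(1-z))$, and successive gaps are independent. With $z=1-1/t_i$ and $\lambda=1$, equation (1) shows that the expected weight of this gap is
$$\frac{(1-z)F(z)^{d-1}}{1+g(1-z)}=\frac1{t_i+g}\Big(1-\frac1{t_i+g}\Big)^{d-1}.$$
The mean is therefore $a^rA_r(x_1\cdots x_L;t+g)$. The tuples counted by $L\Phi_r(t+g)$ that extend beyond position $L$ have total weight at most $\sum_i(t_i+g)$. ◀

### B.2 Fluctuations of a flat string

Define the geometric averages
$$M_i(t)=\frac1t\sum_{d\ge0}(1-1/t)^dx_{i+d}.$$
They satisfy $M_{i+1}(t)-M_i(t)=(M_{i+1}(t)-x_i)/t$. Let $(\beta_1,\dots,\beta_4)=(1,-3,3,-1)$, so that $\sum_l\beta_ll^p=0$ for $p=0,1,2$. For these $p$, put
$$b_i^{(p)}=\sqrt s\sum_{l=1}^4\beta_ll^pM_i(ls).$$
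Then
$$b^{(p)}_{i+1}-b^{(p)}_i=b^{(p-1)}_{i+1}/s\qquad(p=1,2).\tag{8}$$
We abbreviate $b=b^{(2)}$ and $c=b^{(1)}$.

▶ **Lemma 10.** *If $x$ is $(\phi_2,\phi_4)$-flat, then $\langle(b_i^{(p)})^4\rangle=O(1)$ for $p=0,1,2$. Moreover, for $h=s/Q$,*
$$\langle c_i(b_{i+h}-b_i)\rangle=\Omega(Q^{-2}).$$

**Proof.** Fix $p$ and write $B_i=b_i^{(p)}/\sqrt s=\sum_d\psi_dx_{i+d}$. We have $\sum_d\psi_d=0$ and $\sum_d|\psi_d|^j=O(s^{1-j})$ for $1\le j\le4$. Put $V=\sum_d\psi_d^2$. As $s\to\infty$,
$$sV\to\int_0^\infty\Big(\sum_l\beta_ll^{p-1}e^{-u/l}\Big)^2du>0,$$
so $V=\Omega(1/s)$.

Let $e_r(i)$ be the $r$-th elementary symmetric function of the numbers $\psi_dx_{i+d}$, $d\ge0$. Expand each $\psi_d$ into its four geometric terms. For $d_1<\dots<d_r$,
$$\prod_jw_j^{d_j}=(w_1\cdots w_r)^{d_1}\prod_{j<r}(w_{j+1}\cdots w_r)^{d_{j+1}-d_j}.$$
Hence, for $r\in\{2,4\}$, the average $\langle e_r\rangle$ is a linear combination of the values $\Phi_r(t)$ with $t\in\mathcal T^{r-1}$. The coefficients do not depend on $x$, and their absolute values sum to $O(1)$.

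Taking $x\equiv1$ shows that the sum of the coefficients is the $r$-th elementary symmetric function of the $\psi_d$. By Newton's identities, this is $-V/2$ for $r=2$ and $(3V^2-6\sum_d\psi_d^4)/24=O(s^{-2})$ for $r=4$. Flatness therefore gives
$$\langle B^2\rangle=V+2\langle e_2\rangle=(1-\phi_2)V+O(s^{-2}),\qquad\langle e_4\rangle=O(s^{-2}).$$
Since $x_i^2=1$, Newton's identities also give
$$B_i^4=24e_4(i)+6VB_i^2-3V^2-8B_i\sum_d\psi_d^3x_{i+d}+6\sum_d\psi_d^4.$$
As $B_i=O(1)$, we obtain $\langle B^4\rangle=O(s^{-2})$. This is the first claim.

Let $Z$ be geometric with mean $s$, and let $i$ be uniform in a period. If $x_i\ne x_{i+1}$, then $x_{i+1+Z}$ differs from one of them. The mass function of $Z+1$ is at most twice that of $Z$, so (3) gives $1/Q\le3\Pr[x_i\ne x_{i+Z}]$. Thus $1-\Phi_2(s)\ge2/(3Q)$. Since $s\in\mathcal T$, it follows that $\langle c^2\rangle=\Omega(1/Q)$.

For $1\le j\le h$, equation (8) and the first claim give $\langle(c_{i+j}-c_i)^2\rangle=O(h^2/s^2)=O(Q^{-2})$. Hence
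$$\langle c_ic_{i+j}\rangle=\langle c^2\rangle-\tfrac12\langle(c_{i+j}-c_i)^2\rangle=\Omega(1/Q).$$
Using (8) again, $\langle c_i(b_{i+h}-b_i)\rangle=s^{-1}\sum_{j=1}^h\langle c_ic_{i+j}\rangle=\Omega(Q^{-2})$. ◀

### B.3 The segmentation score

Suppose a channel $(1,g,a)$ acts on a fixed infinite sequence and produces $y_1y_2\cdots$. Let $X_j$ be the index of the input letter whose block contains $y_j$. Let $\mathcal F_j$ be generated by $y_1,\dots,y_{j-1}$ and $X_1,\dots,X_j$.

By memorylessness, the law of $y_jy_{j+1}\cdots$ given $\mathcal F_j$ depends only on $X_j$. The increment $X_{j+1}-X_j$ is independent of $\mathcal F_j$. It is 0 with probability $g/(1+g)$, and otherwise it is geometric on $\{1,2,\dots\}$ with mean $1+g$. It therefore has mean 1 and variance $2g$.

**Proof of Lemma 8.** Recall that $s=Q^{100}$ and $h=Q^{99}$. Set
$$n=Q^{180},\qquad K=Q^{13},\qquad m=Kn=Q^{193},\qquad P=\lfloor L/m\rfloor .$$

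*The statistic.* For a sign sequence $y$, let
$$Y_j=\sqrt s\sum_{l=1}^4\beta_ll^2\cdot\frac1{ls}\sum_{d=0}^{n-1}\Big(1-\frac1{ls}\Big)^dy_{j+d}.$$
This is the filter defining $b$, truncated and applied to $y$. For $0\le q<P$, $1\le k\le K-4$ and $e\in\{0,h\}$, put
$$\ell_{q,k,e}(y)=\frac1{\alpha n}\sum_{j=kn+1}^{(k+1)n}c_{qm+j}Y_{j+e},\qquad
\sigma_{q,k}=\frac{\operatorname{clip}(\ell_{q,k,h})-\operatorname{clip}(\ell_{q,k,0})}{2Q^3},$$
where clip is the projection onto $[-Q^3,Q^3]$. The score $\sigma_{q,k}$ lies in $[-1,1]$ and uses only the letters in positions $(kn,(k+3)n]$.

Let $\sigma_q(y)=K^{-1}\sum_k\sigma_{q,k}(y)$ if $y$ has length at least $m-n$, and let $\sigma_q(y)=0$ otherwise. Define
$$f(y)=\frac12\max_{y=y^0y^1\cdots y^P}\ \sum_{q<P}\sigma_q(y^q),$$
where the maximum is over all ways of cutting $y$ into $P+1$ possibly empty pieces. An insertion or deletion affects only one piece, so $f$ is a statistic.

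We show that $\bar f(1,Q,\alpha)=\Omega(Q^{-5}P)$ and $\bar f(1,g,a)\le O(Q^{-6}P)$. Since $P\ge L/(2Q^{193})$, this proves the lemma.

*Lower bound under $(1,Q,\alpha)$.* Cut the output so that $y^q$ is the image of $x_{qm+1}\cdots x_{qm+m}$. By Chebyshev's inequality, this piece is shorter than $m-n$ with probability at most $2Qm/n^2=2Q^{-166}$. Up to this error, we may evaluate its scores on the image $y$ of the infinite sequence $x_{qm+1}x_{qm+2}\cdots$. For this image and $j\le m$,
$$\mathbf E[(X_j-qm-j)^2]=O(Qm).\tag{9}$$

Write $\operatorname{avg}$ for the average over $(q,k)$. The positions $qm+j$ used by the scores are distinct and cover all but an $O(Q^{-13})$ fraction of a period. In particular, the average of a nonnegative periodic sequence over these positions is at most twice its average over a period. Put
$$\ell^*_{q,k,e}=\frac1n\sum_{j=kn+1}^{(k+1)n}c_{qm+j}\,b_{qm+j+e}.$$
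We claim that
$$\operatorname{avg}\mathbf E|\ell_{q,k,e}-\ell^*_{q,k,e}|=O(Q^{-3}).\tag{10}$$

To prove this, fix $t=ls$ and $w=1-1/t$, and let $U_j=t^{-1}\sum_{d\ge0}w^dy_{j+d}$. Separating the current block from the later ones and using (1), we find $\mathbf E[U_j\mid\mathcal F_j]=H(X_j)$, where
$$H(i)=\alpha\,\frac{(1+Q)x_i+(t-1)M_{i+1}(t+Q)}{t+Q}=\alpha\big(M_i(t)+O(Q/s)\big).\tag{11}$$
The last equality uses (A3) and $|M_{i+1}(t)-M_i(t)|\le2/t$.

Since $U_j=y_j/t+wU_{j+1}$, the variables
$$\xi_j=y_j/t+wH(X_{j+1})-H(X_j)$$
are martingale differences, and $U_j-H(X_j)=\sum_{d\ge0}w^d\xi_{j+d}$. By (11), $|\xi_j|=O((Q+X_{j+1}-X_j)/s)$, so $\mathbf E[\xi_j^2]=O(Q^2/s^2)$. Orthogonality and Young's convolution inequality give
$$\mathbf E\Big[\Big(\sum_jc_{qm+j}\big(U_{j+e}-H(X_{j+e})\big)\Big)^2\Big]\le O(Q^2/s^2)\,t^2\sum_jc_{qm+j}^2=O(Q^2)\sum_jc_{qm+j}^2,$$
where $j$ ranges over $(kn,(k+1)n]$.

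We now pass from $\ell$ to $\ell^*$ in four steps. Each cost below is measured in $\operatorname{avg}\mathbf E|\cdot|$ and uses $\langle c^2\rangle=O(1)$.

1. Removing the truncation in $Y$ costs $O(\alpha^{-1}\sqrt s\,e^{-n/(4s)})=O(Q^{-3})$.
2. Replacing each $U_{j+e}$ by $H(X_{j+e})$ costs $O(\alpha^{-1}Q\sqrt{s/n})=O(Q^{-6})$, by the preceding variance bound.
3. Replacing $H(i)$ by $\alpha M_i(t)$ costs $O(Q/\sqrt s)=O(Q^{-49})$. We are left with $n^{-1}\sum_jc_{qm+j}b_{X_{j+e}}$.
4. Finally we replace $X_{j+e}$ by $i=qm+j+e$. By (8), (9) and Chebyshev's inequality,
$$\mathbf E|b_{X_{j+e}}-b_i|\le\frac1s\sum_{d\in\mathbb Z}\tau_d|c_{i+d}|,\qquad\tau_d=\min\{1,O(Qm)/d^2\},$$
with $\tau_0=1$. Since $\sum_d\tau_d=O(\sqrt{Qm})$, Cauchy–Schwarz bounds the cost by $O(\sqrt{Qm}/s)=O(Q^{-3})$.

This proves (10).

By the fourth moment bounds of Lemma 10, $\operatorname{avg}(\ell^*_{q,k,e})^2=O(1)$. The function clip is 1-Lipschitz and satisfies $|\operatorname{clip}(z)-z|\le z^2/Q^3$. Therefore
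$$\operatorname{avg}\mathbf E[\operatorname{clip}(\ell_{q,k,e})]=\operatorname{avg}\ell^*_{q,k,e}+O(Q^{-3}).$$
Applying Cauchy–Schwarz to the uncovered positions, and then Lemma 10, gives
$$\operatorname{avg}(\ell^*_{q,k,h}-\ell^*_{q,k,0})=\langle c_i(b_{i+h}-b_i)\rangle+O(Q^{-6})=\Omega(Q^{-2}).$$
Thus $\operatorname{avg}\mathbf E[\sigma_{q,k}]=\Omega(Q^{-5})$, and $\bar f(1,Q,\alpha)=\Omega(Q^{-5}P)$.

*Upper bound under $(1,g,a)$.* Regard the output as a prefix of the image $y$ of $x_1x_2\cdots$. Its length exceeds $2L$ with probability at most $2g/L\le Q^{-6}$. Otherwise every segmentation is described by cut points $0=j_0\le j_1\le\dots\le j_P\le2L$. The number of such sequences is $\binom{2L+P}P=e^{O(P\log Q)}$.

Fix such a sequence and a residue class of $k$ modulo 4. List in order the scores $\sigma_{q,k}(y_{j_q+1}y_{j_q+2}\cdots)$ with $k$ in this class and $j_{q+1}-j_q\ge m-n$. Assign to each the time $\tau=j_q+(k-1)n+1$. All earlier scores in the list are $\mathcal F_\tau$-measurable.

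The score is a difference of two values of one function with range in $[-\frac12,\frac12]$. That function is applied to the output starting at $\tau+n+h$ and to the output starting at $\tau+n$. If $a=0$, both are uniform sequences given $\mathcal F_\tau$, so the conditional mean of the score is zero.

If $g\ge Q^{30}$, the conditional mean is at most the total variation distance between the conditional laws of $X_{\tau+n}$ and $X_{\tau+n+h}$. Each is $X_\tau$ plus a binomial number of independent geometric jumps. By (A4), the distance is $O(h/\sqrt{ng})=O(Q^{-6})$.

By (A1), the listed scores sum to at most $O(Q^{-6}PK)$, except with probability
$$e^{-Q^{-12}PK/8}=e^{-QP/8}.$$
Take a union bound over the cut points and the four classes. It shows that $f\le O(Q^{-6}P)$ except with probability $O(Q^{-6})$. Since $f\le P$ always, the upper bound follows. ◀

### B.4 The lower bound

**Proof of Theorem 4.** Constants in this proof may depend on the fixed rates. Move along a short segment in the direction $(-\frac34,1,1)$, parametrized by $g$, on which all rates stay positive. Both $\lambda$ and $a$ are constant on it. We show that the output of a run of any length $\ell$ carries $O(1)$ Fisher information about $g$.

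Generate this output by independent steps. Each step inserts a random letter with probability $g/(1+g)$, and otherwise copies, replaces or deletes the next input letter. Stop once $\ell$ input letters are used. Record three quantities:

- the type of the last step;
- the number $k$ of letters among the first $\ell-1$ that were not copied;
- the number $\nu$ of insertions and replacements before the last step.

Given their counts, the steps before the last are in uniformly random order. So the law of the output given the record does not depend on the parameters. The last type is independent of $(k,\nu)$ and has information $O(1)$. The law of $k$ is $\mathrm{Bin}(\ell-1,1-a)$, which is constant. It remains to consider $\nu$ given $k$.

Put $\beta=\frac43p_s/(1-a)\in(0,1)$, $k'=k/(1-a)$ and $\omega=z-1$. Given $k$, the generating function of $\nu$ is $\Gamma^\ell B^k$, where $\Gamma=(1-g\omega)^{-1}$ and $B=1+\beta\omega$. Let $\partial$ denote differentiation along the segment. Then
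$$\partial\Gamma^\ell=\ell\omega\Gamma^{\ell+1},\qquad\partial^2\Gamma^\ell=\ell(\ell+1)\omega^2\Gamma^{\ell+2},\qquad\partial B^k=-k'\omega B^{k-1}.$$
Using $B-\Gamma^{-1}=(\beta+g)\omega$, we obtain
$$\partial(\Gamma^\ell B^k)=\frac{\ell-k'}\ell(\partial\Gamma^\ell)B^k+\frac{k'(\beta+g)}{\ell(\ell+1)}(\partial^2\Gamma^\ell)(1-g\omega)B^{k-1}.\tag{12}$$
The second term is absent if $k=0$. Otherwise each coefficient of $(1-g\omega)B^{k-1}$, as a polynomial in $z$, is in absolute value $O(1)$ times the corresponding coefficient of $B^k$.

Let $\pi$ be the negative binomial mass function generated by $\Gamma^\ell$. Its score is $u(j)=(j-\ell g)/(g(1+g))$, and $\partial^2\pi/\pi=u^2+\partial u$. The second and fourth central moments of $\pi$ are $O(\ell)$ and $O(\ell^2)$. Hence
$$\sum_j\frac{(\partial\pi(j))^2}{\pi(j)}=O(\ell),\qquad\sum_j\frac{(\partial^2\pi(j))^2}{\pi(j)}=O(\ell^2).$$
For a signed sequence $\rho$ and a probability mass function $\pi'$, Cauchy–Schwarz gives
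$$\sum\frac{(|\rho|*\pi')^2}{\pi*\pi'}\le\sum\frac{\rho^2}\pi.$$
Apply this to both terms of (12), with $\pi'=\mathrm{Bin}(k,\beta)$. The information in $\nu$ given $k$ is $O(1+(\ell-k')^2/\ell)$. Since $\mathbf E[(\ell-k')^2]=O(\ell)$, its mean is $O(1)$.

The records of the $R$ runs are independent, so their joint law has information $O(R)$. The square root of its mass function thus has a derivative of Euclidean norm $O(\sqrt R)$. Integrating along the segment bounds the Hellinger distance, and hence the total variation distance, by $O(\delta\sqrt R)$. This is at most $1/2$ for small $c$.

The string $S'$ is obtained from the records by a randomization that does not depend on the parameters, so the same bound holds for $S'$. Finally, each rate differs by at least $3\delta/4$ between the two settings. The two events of having error less than $\delta/3$ are therefore disjoint, and one of them has probability at most $3/4$ under its own setting. ◀

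## C Proofs of helper results

**Proof of Lemma 1.** *Part 1.* Given the length of a composite block and whether it ends in a copy of the original letter, all its other letters are independent and uniform. Its law is therefore determined by two generating functions: that of its length, and that of its length on the event of a copy.

Let $F$ and $F_\eta$ be the length generating functions of the two channels. By (1),
$$1-F(F_\eta(z))=\frac{\lambda\lambda'(1-z)}{1+(\lambda'g+g')(1-z)}.$$
The second generating function is
$$\frac a{1+g(1-F_\eta(z))}\cdot\frac{a'z}{1+g'(1-z)}=\frac{aa'z}{1+(\lambda'g+g')(1-z)}.$$
Both agree with those of the stated channel.

*Part 2.* Inserting one input letter inserts one block, whose mean length is $\lambda'$.

*Part 3.* Couple the two geometric variables monotonically and share the random letters. Independently, couple the three block types optimally. The types differ with probability at most
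$$\Big|\frac\lambda{1+g}-\frac{\lambda'}{1+g'}\Big|+|a-a'|\le\|\theta-\eta\|.$$
The expected number of insertions and deletions needed to turn one block into the other is at most $|g-g'|$ when the types agree, and at most $2+g+g'$ when they differ. Summing over the $L$ blocks proves the claim.

*Part 4.* Expose the blocks one at a time. The $i$-th Doob martingale difference of $\varphi(S')$ is bounded in absolute value by $\lambda$ plus the length of the $i$-th block. That length is independent of the past and stochastically at most $1+G$. Using $e^u\le1+u+u^2e^{|u|}$, we obtain
$$\mathbf E\big[e^{t|\varphi(S')-\bar\varphi(\theta)|}\big]\le2e^{O(t^2(1+g)^2L)}$$
whenever $t\ge0$ and $t(1+g)$ is below a small absolute constant. By Jensen's inequality, the same bound holds with $|\varphi(S')-\bar\varphi(\theta)|$ replaced by its $\mu$-average. Apply Markov's inequality with $t$ a small constant multiple of $\varepsilon/(1+g)^2$. ◀

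**Proof of Proposition 6.** Splitting the $k$-spans by starting position modulo $k$, as in [6], writes $N$ as a sum of $k$ sums of independent indicators. Hölder's inequality, as in [8], then gives
$$\mathbf E[e^{tN/k}]\le\exp\big((e^t-1)\mathbf E[N]/k\big).$$
The same holds for $D$, so (A2) applies to $N/k$ and $D/k$.

For $L'$, take $t=\pm\delta/(4(1+\lambda))$ and $\omega=e^t-1$. Since $g\le\lambda$,
$$\log F(e^t)=\log\frac{1+(1-p_d)\omega}{1-g\omega}\le\lambda\omega+g^2\omega^2\le\lambda t+2\lambda(1+\lambda)t^2.$$
Markov's inequality and $\lambda\ge1/2$ give $\Pr[|L'-\lambda L|\ge\delta\lambda L]\le2e^{-\delta^2L/24}$.

Thus, outside an event of the stated probability, each of $N$, $D$ and $L'$ is within relative error $\delta$ of its mean. In particular each is within a factor $e^{\pm\varepsilon}$ of its mean, where $\varepsilon=-\log(1-\delta)$.

Put $r=p_d/q$ and $w=p_d/(1+g)\le1/2$. By (2) and $1+g=\lambda+rq$, the equation for $\hat q=qe^u$ becomes
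$$ku-(k-1)\log\Big[(1-w)\frac{\hat\lambda}\lambda+w\frac{\hat r}re^u\Big]-\log\frac N{\mathbf E[N]}=0.$$
The left side has slope at least 1 in $u$, so there is exactly one root.

At $u=4\varepsilon$, the bracket is at most $(e^\varepsilon+e^{6\varepsilon})/2\le e^{4\varepsilon}$, so the left side is positive. At $u=-4\varepsilon$, the bracket is at least $(e^{-\varepsilon}+e^{-6\varepsilon})/2\ge e^{-4\varepsilon}$, so the left side is negative. Hence $\hat q/q$ lies between $e^{\pm4\varepsilon}$, and $\hat r\hat q/p_d$ lies between $e^{\pm6\varepsilon}$.

For $\delta\le1/25$, this gives $|\hat q-q|\le5\delta q$ and $|\hat r\hat q-p_d|\le7\delta p_d$. The errors for $p_s$ and $g$ are then at most $5\delta q+7\delta p_d\le6\delta$ and $\delta\lambda+7\delta p_d\le(4+g)\delta$, respectively. ◀
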